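\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Bounds for Private Variable-Length Coding with Non-zero Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete useful data $Y$ must be sent without loss over a public channel, in a message whose mutual information with finite-valued private data $X$ is exactly $\epsilon\in[0,H(X)]$. Zamani, Oechtering and Skoglund bounded the average length needed when the two terminals share a uniform key of size $|\mathcal X|$. Their proof rests on an extension of the Functional Representation Lemma and on several bounds for it.

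We give a short self-contained proof without that extension. As in the original proof, the encoder is randomized and observes both $X$ and $Y$. It draws one uniform random number, which both describes $Y$ given $X$ and decides whether the one-time pad on $X$ is switched off. The resulting bounds are sharper: an additive $\epsilon$ disappears from the entropy bound, and a factor $|\mathcal X|+1$ in the cardinality bounds is replaced by one additional symbol. We also recover the accompanying lower bounds from a single chain of inequalities.
\end{abstract}

\section{Introduction}
Let the random variable (RV) $Y$ be data that a user requests, and let the RV $X$ be a private attribute correlated with it. Both are discrete, and the alphabet $\mathcal X$ of $X$ is finite. An encoder that observes them, and that may randomize, sends a binary message $\mathcal C$. The user recovers $Y$ from $\mathcal C$ and a shared secret key $W$, while an adversary sees $\mathcal C$ alone. The question is how short $\mathcal C$ can be on average when the leakage $I(\mathcal C;X)$ has a prescribed value $\epsilon$. The main theorem of Zamani, Oechtering and Skoglund \cite[Theorem~1]{zos} gives three upper bounds for a key of size $|\mathcal X|$ and $0\le\epsilon\le H(X)$. In this work we give a simpler proof of all three.

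Perfect secrecy by means of a shared key is analyzed in \cite{shannon}, and source coding with a correlated output that must stay secret is considered in \cite{yamamoto}. In \cite{sbp}, the case $\epsilon=0$ of the present problem is treated with a two-part code. One part is $X$ under a one-time pad. The other comes from the Functional Representation Lemma (FRL), and is an RV that is independent of $X$ and determines $Y$ together with $X$. In \cite{sp}, compression is studied under several secrecy measures, including mutual information. In \cite{efrl}, the Extended FRL (EFRL) is obtained by appending to the output of the FRL a copy of $X$ that is revealed with probability $\epsilon/H(X)$ and erased otherwise. In \cite{zero}, the bounds for $\epsilon=0$ are improved under further assumptions.

The closest work is \cite{zos} itself, whose proof is the simplest we know of. The overview \cite{survey} describes the same approach.\footnote{The problem is also the subject of the journal paper \cite{journal}, whose text we have not been able to compare.} That proof puts the EFRL in place of the FRL in the two-part code. It therefore has three layers: the FRL with its entropy and cardinality bounds \cite[Lemmas~1 and~2]{sbp}, the EFRL with a second set of such bounds \cite[Lemmas~3 and~5]{efrl}, \cite[Lemma~1]{zos}, and the analysis of the code.

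We remove the middle layer. The two-part code already carries $X$, so no second copy is needed to leak it: it is enough to leave the pad off with probability $\epsilon/H(X)$. This decision can be read from the uniform number that represents $Y$. The auxiliary RV then remains a step function of one number independent of $X$, and the leakage adds just one step. All three bounds follow, in sharper form, from subadditivity of entropy and a count of the steps.

The ingredients are known. The two-part code is from \cite{sbp}, the probability $\epsilon/H(X)$ is from \cite{efrl}, and time sharing between two schemes is standard. Cutting the unit interval according to the conditional distributions is the classical proof of the FRL \cite[Appendix~B]{egk}. Writing the representation as a vector with one entry for each $x$ is the coupling viewpoint of \cite{kocaoglu,li}, called the canonical representation in \cite{cst}. Our contribution is to produce the leakage at the pad and to control it by one more cut of the same interval. No form of the FRL is assumed below.

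\section{System Model and Problem Formulation}
Let $(X,Y)\sim P_{XY}$, where $X$ has finite support $\mathcal X$ of size $m=|\mathcal X|$ and the alphabet $\mathcal Y$ is finite or countably infinite. The key $W$ is uniform on a set of size $M$ and independent of $(X,Y)$. Logarithms have base $2$, $h(\cdot)$ is the binary entropy function, and $\ell(c)$ is the length of a binary word $c$.

From $(X,Y,W)$ and its own randomness, the encoder produces a word $\mathcal C$ in a fixed prefix-free subset of $\{0,1\}^*$. The code is \emph{lossless} if a decoder $\mathcal D$ satisfies $\mathcal D(\mathcal C,W)=Y$ almost surely, and \emph{$\epsilon$-private} if $I(\mathcal C;X)=\epsilon$. Following \cite{zos}, we study
\begin{align}
\mathbb L(P_{XY},M,\epsilon)=\inf\,\max_{w}\,\mathbb E[\ell(\mathcal C)\mid W=w],
\end{align}
where the infimum runs over all lossless $\epsilon$-private codes.

\begin{remark}\label{rem:model}
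The encoder is written as $\mathcal C(Y,W)$ in \cite{zos}, but the one constructed there is randomized and reads $X$. We have made both conventions explicit. Appendix~A shows that \cite[Theorem~1]{zos} is false if either is dropped. When $X$ is a function of $Y$, access to $X$ is automatic.
\end{remark}

Apart from the elementary properties of entropy and mutual information, we use only the source coding bounds \cite[Ch.~5]{ct}: a discrete RV $U$ has a prefix-free code of average length at most $H(U)+1$, and none of average length below $H(U)$.

\section{Main Results}
We first prove the upper bounds and deduce the theorem of \cite{zos}. A lower bound and an example follow.

\begin{theorem}\label{thm:upper}
Let $0\le\epsilon\le H(X)$ and $\alpha=\epsilon/H(X)$, with $\alpha=0$ if $H(X)=0$. For the key size $m=|\mathcal X|$,
\begin{align}
&\mathbb L(P_{XY},m,\epsilon)\nonumber\\
&\quad\le\sum_{x\in\mathcal X}H(Y|X=x)+h(\alpha)+1+\ceil{\log m}.\label{eq:ent}
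\end{align}
If the number $s$ of pairs $(x,y)$ with $P_{XY}(x,y)>0$ is finite, then also
\begin{align}
\mathbb L(P_{XY},m,\epsilon)\le\ceil{\log(s-m+2)}+\ceil{\log m}.\label{eq:card}
\end{align}
\end{theorem}

\begin{proof}
Identify $\mathcal X$ and the key alphabet with $\mathbb Z_m$. For each $x$, cut $[0,1)$ into consecutive half-open intervals $J_{x,y}$, $y\in\mathcal Y$, of lengths $P_{Y|X}(y|x)$. The encoder draws $V$ uniformly from $J_{X,Y}$, without using the key. Let $Y_x$ be the symbol $y$ for which $V\in J_{x,y}$, let $B=\mathbf 1\{V\ge\alpha\}$, and set
\begin{align}
U=(B,Y_0,\dots,Y_{m-1}),\quad Z=X+BW \bmod m.
\end{align}
The message $\mathcal C$ is a prefix-free codeword for $U$, followed by $Z$ in $\ceil{\log m}$ bits. The decoder computes $X=Z-BW$ and outputs $Y_X=Y$, so the code is lossless.

Given $X=x$ and $W=w$, the point $V$ falls in each $J_{x,y}$ with probability equal to its length and is uniform there. Hence $V$ is uniform on $[0,1)$ and independent of $(X,W)$. Being a function of $V$, the RV $U$ is also independent of $(X,W)$. In particular, the average length is the same for every key.

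\emph{Leakage.} Condition on a value of $U$. If $B=0$, then $Z=X$. If $B=1$, then $Z=X+W$ is uniform whatever $X$ is. Therefore
\begin{align*}
I(\mathcal C;X)=I(Z;X|U)=\mathbb P(B=0)H(X)=\epsilon.
\end{align*}

\emph{Length.} Since $V$ is uniform, $H(B)=h(\alpha)$ and $Y_x\sim P_{Y|X=x}$. By subadditivity, $H(U)\le h(\alpha)+\sum_xH(Y|X=x)$, and coding $U$ with at most $H(U)+1$ bits on average gives \eqref{eq:ent}. If $s$ is finite, the $m$ partitions have $s$ non-empty intervals in total, hence at most $s-m$ interior cut points. Together with $\alpha$, these divide $[0,1)$ into at most $s-m+2$ intervals, on each of which $U$ is constant. A fixed-length code for $U$ gives \eqref{eq:card}.
\end{proof}

The theorem of Zamani, Oechtering and Skoglund is an immediate consequence.

\begin{corollary}[{\cite[Theorem~1]{zos}}]\label{cor}
With $\epsilon$, $\alpha$ and $m$ as in Theorem~\ref{thm:upper},
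\begin{align}
&\mathbb L(P_{XY},m,\epsilon)\nonumber\\
&\quad\le\sum_{x\in\mathcal X}H(Y|X=x)+\epsilon+h(\alpha)+1+\ceil{\log m}.\label{eq:oldent}
\end{align}
If $\mathcal Y$ is finite, then
\begin{align}
\mathbb L(P_{XY},m,\epsilon)\le\ceil{\log(K(m+1))}+\ceil{\log m}\label{eq:oldcard}
\end{align}
holds with $K=m(|\mathcal Y|-1)+1$. If moreover $X$ is a function of $Y$, it holds with $K=|\mathcal Y|-m+1$.
\end{corollary}

\begin{proof}
Bound \eqref{eq:oldent} follows from \eqref{eq:ent}. We have $s\le m|\mathcal Y|$ in general, and $s\le|\mathcal Y|$ if $X$ is a function of $Y$. In both cases $s-m+2\le K+1\le K(m+1)$, so \eqref{eq:card} gives \eqref{eq:oldcard}.
\end{proof}

\begin{remark}
The erased copy of $X$ in the EFRL has entropy $\epsilon+h(\alpha)$ and an alphabet of size $m+1$, which explains the form of \eqref{eq:oldent} and \eqref{eq:oldcard}. It also depends on $X$, so the properties of the FRL must be worked out again for the enlarged RV. The bit $B$ needs no such treatment, because it is a coordinate of $U$ of the same kind as the $Y_x$.
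\end{remark}

\begin{remark}
The representation that remains in the proof cannot be avoided. Let $X=f(Y)$, $M=m$ and $\epsilon=0$, and take any lossless $0$-private code. A word $c$ of positive probability is compatible with every $x$, so $w\mapsto f(\mathcal D(c,w))$ is onto $\mathcal X$ and hence bijective. Thus $(\mathcal C,X)$ determines $W$ and then $Y$, while $\mathcal C$ is independent of $X$. Every such code is therefore itself a functional representation.
\end{remark}

The lower bounds of \cite{zos} can also be obtained in one step.

\begin{theorem}\label{thm:lower}
For $0\le\epsilon\le H(X)$ and every key size $M\ge1$,
\begin{align}
\mathbb L(P_{XY},M,\epsilon)\ge\max\{H(Y|X)+\epsilon,\ H(Y)\}.\label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
This is an application of the chain rule; see Appendix~A.
\end{proof}

\begin{remark}
The three general bounds proved in \cite[Theorem~2]{zos} are $H(Y|X)$, $\min_{x\in\mathcal X}H(Y|X=x)+\epsilon$ and $H(Y|X)-H(X|Y)+\epsilon$. Each is at most $H(Y|X)+\epsilon$. The fourth, $\log(1/\max_xP_X(x))$, concerns the case where $X$ is a function of $Y$, and it is then at most $H(X)\le H(Y)$. Hence \eqref{eq:lower} contains all four.
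\end{remark}

The last example shows that the additional symbol in \eqref{eq:card} cannot be removed in general.

\begin{example}
Let $Y=X$ be a uniform bit and $0<\epsilon<1$, so that $s=m=2$. Bound \eqref{eq:card} gives $2$ bits, whereas the three bounds of Corollary~\ref{cor} give $2+\epsilon+h(\epsilon)$, $5$ and $3$ bits. With $s-m+1$ in place of $s-m+2$, \eqref{eq:card} would give $1$ bit. However, $\mathbb L(P_{XY},2,\epsilon)\ge3/2$.

Indeed, suppose that a lossless code has average length below $3/2$ for each key. No codeword is empty, so for each key a one-bit word is sent with probability above $1/2$. Both values of $X$ then use one-bit words, and these must differ. The prefix-free codebook is therefore $\{0,1\}$, and each key acts as a bijection of $\{0,1\}$. The leakage is $1$ if the two bijections agree and $0$ otherwise, so it is not $\epsilon$.
\end{example}

\section*{Appendix A}
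\textbf{\emph{Proof of Theorem~\ref{thm:lower}:}}
For any lossless $\epsilon$-private code,
\begin{align*}
\max_w\mathbb E[\ell(\mathcal C)\mid W=w]&\ge\mathbb E[\ell(\mathcal C)]\ge H(\mathcal C)\\
&\ge I(\mathcal C;X,Y|W)\\
&\stackrel{(a)}{=}I(\mathcal C,W;X,Y)\\
&\stackrel{(b)}{=}I(\mathcal C,W;X)+H(Y|X).
\end{align*}
Step (a) uses the independence of $W$ and $(X,Y)$, and step (b) uses the chain rule and losslessness. Both $\mathcal C$ and $Y$ are functions of $(\mathcal C,W)$, so $I(\mathcal C,W;X)\ge\max\{\epsilon,I(X;Y)\}$. This gives \eqref{eq:lower}.\hfill$\square$

\textbf{\emph{Proof of the claim in Remark~\ref{rem:model}:}}
Let $\mathcal Y$ be finite and $H(X)>0$. The leakage of a deterministic encoder depends only on the partition it induces on the finite set of triples $(x,y,w)$. It thus takes finitely many values and cannot cover $[0,H(X)]$. So randomization is needed.

Next, consider a randomized encoder that sees only $(Y,W)$. Then $X-Y-\mathcal C$ is a Markov chain, and no $\epsilon>I(X;Y)$ is attainable. Restricting $\epsilon$ does not repair the statement, since \eqref{eq:oldent} can then fail at $\epsilon=0$. To see this, let $X$ be a uniform bit and $\delta=0.01$. If $X=0$, let $Y=0$. If $X=1$, let $Y=0$ with probability $1-\delta$, and let $Y$ be uniform on $\{1,\dots,16\}$ otherwise. Write $Q(c|y)=\mathbb P(\mathcal C=c|Y=y)$. Zero leakage means that
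\begin{align*}
P_{\mathcal C}(c)=Q(c|0)=(1-\delta)Q(c|0)+\frac{\delta}{16}\sum_{y=1}^{16}Q(c|y),
\end{align*}
and hence $P_{\mathcal C}(c)=\frac1{16}\sum_{y=1}^{16}Q(c|y)$. With two keys, losslessness allows $Q(c|y)>0$ for at most two values of $y$. Thus $P_{\mathcal C}(c)\le1/8$ for every $c$, and $\mathbb E[\ell(\mathcal C)]\ge H(\mathcal C)\ge3$. The right-hand side of \eqref{eq:oldent} is $h(\delta)+4\delta+2<3$. So access to $X$ is needed as well.\hfill$\square$

\end{document}
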